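# SLSR-PI: Minimax rates for kernel regression with privileged information

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning using privileged information (LUPI), a teacher supplies extra features for the training examples only. Least squares LUPI regressors model the residual of the predictor as a correcting function of these features. We determine how much this can accelerate learning with bounded kernels. For every smoothness $a$ of the regression function and $b$ of the correcting function, we find the minimax exponent when the standard and privileged features are independent, have bounded $\chi^2$-dependence, or are arbitrarily dependent.

When both functions lie in their kernel spaces, the correction is exact and the dependence is bounded, the risk falls from $n^{-1/2}$ to $\log n/n$. Rougher correcting functions produce the new exponents $3ab/(2a+b)$ and $2b/(1+b)$. In particular, a teacher can help even when its own function is much harder to learn than the student's. One estimator, split least squares regression with privileged information (SLSR-PI), attains all these exponents without knowing the smoothness or the dependence.

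## 1. Introduction

Kernel methods usually see the same features during training and prediction. Vapnik and Vashist [1] proposed giving the learner additional, privileged features during training. Their models SVM+ and SVR+ use these features through a *correcting function* that describes the slack of each example. The aim was to turn rates of order $n^{-1/2}$ into rates of order $n^{-1}$.

Kumari and Tanveer [2] brought this idea to least squares twin regression. Their model, LSTSVR-PI, requires the residual to equal a correcting function and also penalizes the squared residual. Its generalization bound has order $n^{-1/2}$, and its complexity term does not involve the privileged features. The motivating question therefore remains. If the residual really is a function of the privileged features, how much faster can one learn?

Existing explanations of LUPI ask for a teacher whose function class has small capacity [1, 3, 4, 5]. Sharoni and Sabato [6] showed that worst-case bounds for privileged empirical risk minimization improve only if that capacity is comparable to the student's or smaller. Provodin et al. [7] concluded that there is little theory on when LUPI should work.

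We answer the question for regression with bounded kernels. The main contributions are as follows.

- We determine the minimax exponent for all smoothness levels in three dependence regimes, allowing for noise that the teacher does not explain (Theorem 1).
- We find exactly when privileged information improves the exponent. A smoother teacher is necessary under arbitrary dependence, but not under bounded dependence. Under independence, every teacher helps.
- We propose SLSR-PI, which attains these exponents adaptively. It uses the correcting function in some directions of the feature space and plain least squares in the others.
- We show that the single program underlying LSTSVR-PI can have risk of order at least $n^{-2/3}$ where $\log n/n$ is attainable.

Section 2 reviews related work. Section 3 presents the estimator, the main theorem and the upper bounds. Section 4 proves the lower bounds, Section 5 gives applications, and Section 6 concludes.

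## 2. Related work

We observe $n$ independent copies of $(X,Z,Y)$, where $Z$ is privileged. The kernels have feature maps $\phi(x)$ and $\phi^*(z)$ with values in the unit balls of separable Hilbert spaces $H$ and $H^*$. We identify $h\in H$ with the function $\langle h,\phi(\cdot)\rangle$ and put $T=\mathbb E\phi\phi^\top$. A star marks the corresponding object for $Z$. We write $\|\cdot\|_2$ for the $L^2$ norm and $\|\cdot\|$ for Hilbert and operator norms.

### 2.1. Kernel regression

Let $L$ be the integral operator of the kernel on $L^2(P_X)$. Smoothness is measured by the source norm
$$\|f\|_{[a]}=\inf\{\|v\|_2: f=L^{a/2}v\}.$$
The value $a=1$ corresponds to the kernel space, and smaller $a$ to rougher functions. For $0<a\le1$, the spectral theorem and Hölder's inequality give
$$\min_{h\in H}\big(\|f-h\|_2^2+\lambda\|h\|^2\big)\le\lambda^a\|f\|_{[a]}^2,\qquad \|h\|_{[a]}\le\|h\|_2^{1-a}\|h\|^a. \tag{1}$$
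With no assumption on the eigenvalues, the minimax squared error from noisy pairs $(X,Y)$ has order $n^{-a/(1+a)}$; see [9, 10] for this theory.

### 2.2. LSTSVR-PI [2]

Absorb the biases into the feature maps, and give the two twin problems equal parameters, as in the experiments of [2]. After a sign change of one correcting function, the problems differ only by $(\epsilon,c_3)\mapsto(-\epsilon,-c_3)$. Their optimality conditions are linear. Hence, when both are feasible, their average solves
$$\min_{f,g}\ c_1\|f\|^2+c_2\|g\|^2+\sum_i(Y_i-f(X_i))^2\quad\text{such that}\quad Y_i-f(X_i)=g(Z_i)\ \text{ for all }i. \tag{2}$$
We study the statistical model expressed by this constraint.

### 2.3. Guarantees with auxiliary features

Collier et al. [11] analyze gains from privileged features in linear regression, and Bokov et al. [8] compare PAC-Bayes certificates with and without them. Xia and Wainwright [12] use training-only covariates to label additional unlabeled data. Their bound contains the ordinary rate for the total sample size.

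The closest mathematical work is Wahl's [13] on additive models with a complex nuisance component. His Hilbert–Schmidt condition is our finite $\chi^2$ condition. His aim is to match the usual noisy rate, and his bounds contain the approximation error of the nuisance unless the design density is smooth. In our notation that error has order $n^{-b}$. For $b<\min(a,1)$, we obtain faster rates with no smoothness assumption on the design.

Several tools have earlier sources. Normalized cross-covariance operators and their link with $\chi^2$-dependence appear in [14]. U-statistics estimate quadratic functionals of unlearnable parameters in [15, 16]. Hiding a direction by rotation and passing to Gram matrices appears in [17]. Moment matching is used for unknown covariances in [16, 18], and in fixed-order form for rough designs in [19].

## 3. Proposed work

### 3.1. Proposed SLSR-PI

Regressing $Y$ on $X$ gives noisy estimates. Regressing $Y-\hat g(Z)$ on $X$ removes most of the noise, but inherits the error of $\hat g$ in the directions correlated with $Z$. These directions can be located even when $g$ cannot be learned well. We therefore use the first regression on them and the second on their complement.

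Split the sample into six blocks of size $m=\lfloor n/6\rfloor$, with averages $\hat{\mathbb E}_1,\dots,\hat{\mathbb E}_6$. Fix $\lambda,\mu,t\in(0,1]$.

**Whitening.** Let $\hat T=\hat{\mathbb E}_1\phi\phi^\top$, and let $\Pi$ be its spectral projection on $[0,\lambda)$. Put
$$\psi=(\hat T+\lambda)^{-1/2}\phi,\qquad \Lambda=\lambda(\hat T+\lambda)^{-1}\Pi.$$
Define $\psi^*$ and $\Lambda^*$ in the same way from $\phi^*$ and $\mu$.

**Splitting.** Put
$$B_j=\hat{\mathbb E}_j\psi(X)\psi^*(Z)^\top,\qquad U=\tfrac12(B_2B_3^\top+B_3B_2^\top).$$
Let $P$ be the orthogonal projection on the span of $\hat{\mathbb E}_2\psi$ and the eigenvectors of $U$ with eigenvalue greater than $t$. Let $Q=I-P$.

**Fitting.** With $A=\hat{\mathbb E}_4\psi\psi^\top+\Lambda$ and $A^*=\hat{\mathbb E}_5\psi^*\psi^{*\top}+\Lambda^*$, solve
$$\begin{pmatrix}A&QB_4\\ B_5^\top&A^*\end{pmatrix}\begin{pmatrix}\theta\\ \theta^*\end{pmatrix}=\begin{pmatrix}\hat{\mathbb E}_4\psi Y\\ \hat{\mathbb E}_5\psi^*Y\end{pmatrix}. \tag{3}$$
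The candidate predictor is $\langle\theta,\psi(x)\rangle$ clipped to $[-1,1]$. It is zero if the system is singular.

**Selection.** Let $\lambda,\mu,t$ range over the powers of two in $[1/n,1]$, and also include the candidates with $Q=0$. Output the candidate $\hat f$ with the least squared error on block 6.

All computations take place in the spans of the sample features, so only kernel evaluations are needed.

### 3.2. Theoretical properties

Let $\chi^2(X;Z)$ be the $\chi^2$-divergence of $P_{XZ}$ from $P_X\otimes P_Z$.

**Definition 3.1.** For $a,b>0$, $D\in[0,\infty]$ and $\sigma\in[0,1]$, the class $\mathcal P(a,b,D,\sigma)$ consists of the laws with $|Y|\le1$ and
$$Y=f(X)+g(Z)+\xi,\qquad f(X)=\mathbb E[Y\mid X],$$
where
$$\|f\|_{[a]}\le1,\quad \|g\|_{[b]}\le1,\quad \chi^2(X;Z)\le D,\quad \mathbb E[\xi\mid X,Z]=0,\quad \mathbb E[\xi^2\mid X,Z]\le\sigma^2.$$

The case $\sigma=0$ is the constraint in (2). The case $D=0$ is independence, and $D=\infty$ places no restriction on the dependence.

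**Theorem 1.** *Fix $a,b>0$ and $D\in[0,\infty]$, and define*
$$r=\begin{cases}\min\Big\{1,\ a,\ \dfrac{a(1+b)}{1+a}\Big\},&D=0,\\[3mm] \max\Big\{\dfrac a{1+a},\ \min\Big\{1,\ a,\ \dfrac{3ab}{2a+b},\ \dfrac{2b}{1+b}\Big\}\Big\},&0<D<\infty,\\[3mm] \max\Big\{\dfrac a{1+a},\ \min\Big\{a,\ \dfrac b{1+b}\Big\}\Big\},&D=\infty.\end{cases}$$
*The following hold for all large $n$, uniformly in $\sigma\in[0,1]$.*

*(i) For every pair of kernels and every law in $\mathcal P(a,b,D,\sigma)$, SLSR-PI satisfies*
$$\mathbb E\|\hat f-f\|_2^2\le C\Big[\Big(\frac{\log n}{n}\Big)^{r}+\Big(\frac{\sigma^2}{n}\Big)^{a/(1+a)}\Big].$$

*(ii) Let $\eta>0$. For the linear kernels on the unit ball of $\ell^2$, every estimator $\tilde f$ satisfies*
$$\sup_{\mathcal P(a,b,D,\sigma)}\mathbb E\|\tilde f-f\|_2^2\ge c\Big[n^{-r-\eta}+\Big(\frac{\sigma^2}{n}\Big)^{a/(1+a)}\Big].$$
*One may take $\eta=0$ outside the region where $0<D<\infty$, $b<1$ and $1/b+2/a<3$. In particular, one may do so whenever $a\le1$.*

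*(iii) For these kernels, every estimator that ignores $Z$ has worst-case risk at least $cn^{-a/(1+a)}$, even on $\mathcal P(a,b,0,0)$.*

*The constants depend only on $a,b,D$ and, in (ii), on $\eta$.*

We prove (i) here and the other parts in Section 4. Put $\delta=C_0\log n/n$ for a large absolute constant $C_0$, and put $t_0=2^{-17}$. Assume $\delta\le\lambda,\mu\le1$.

**Lemma 1.** *Let $W$ be a random operator with $\|W\|_{HS}\le R$ and $\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\le v$. With probability at least $1-n^{-10}$, the mean of $m$ independent copies is within*
$$C\big(\sqrt{v\log n/n}+R\log n/n\big)$$
*of $\mathbb EW$ in operator norm.*

*Proof.* This is the intrinsic-dimension Bernstein inequality [20, Theorem 7.3.1]. Add a rank-one term of norm $R^2$ to the variance bound for the sum. Its intrinsic dimension is then at most $2m+1$. Finite-rank approximation gives the statement in Hilbert spaces. ∎

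**Lemma 2.** *With probability $1-O(n^{-10})$ over block 1,*
$$\mathbb E\psi\psi^\top\preceq2I,\qquad \mathbb E\psi\psi^\top+\Lambda\succeq I/3,\qquad \hat T+\lambda\preceq2(T+\lambda),$$
*and there is $f_0=\langle\theta_0,\psi\rangle$ with*
$$\|f-f_0\|_2^2+\|\Lambda\theta_0\|^2\lesssim\alpha:=\lambda^a+\delta.$$
*The starred statements also hold, with $g_0=\langle\theta_0^*,\psi^*\rangle$ and $\beta:=\mu^b+\delta$. If $b\le1$, then moreover $\mu\|g_0\|^2\le\mu^b$.*

*Proof.* Lemma 1 gives $\|\hat T-T\|^2\lesssim\delta$. For $C_0$ large, it also gives
$$\|(T+\lambda)^{-1/2}(\hat T-T)(T+\lambda)^{-1/2}\|\le1/10.$$
Thus $\mathbb E\psi\psi^\top$ is within $1/9$ of $\hat T(\hat T+\lambda)^{-1}$. Since $\hat T(\hat T+\lambda)^{-1}+\Lambda\succeq I/2$, the operator inequalities follow.

For $\theta_0=(\hat T+\lambda)^{1/2}f_0$ we have $\|\Lambda\theta_0\|^2\le\lambda\|\Pi f_0\|^2$. If $a\le1$, take the minimizer in (1).

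If $a>1$, take $f_0=f=T^sw$, where $s=(a-1)/2$ and $\|w\|\le1$. It suffices to show $\lambda\|\Pi T^s\|^2\lesssim\alpha$. For $s\le1/2$, operator monotonicity and $T\preceq2(\hat T+\lambda)$ give $\|\Pi T^s\|^2\le(4\lambda)^{2s}$.

For $s>1/2$, let $F$ be the spectral projection of $T$ on $(2\lambda,\infty)$. Then $\|T^s(I-F)\|\le(2\lambda)^s$. The operator $R=\Pi T^sF$ satisfies
$$R=\hat T\Pi\,R\,T^{-1}F+\Pi(T-\hat T)T^{s-1}F.$$
Hence $\|R\|\le\|R\|/2+\|T-\hat T\|\lambda^{-1/2}$, so $\lambda\|R\|^2\lesssim\delta$. ∎

We now condition on block 1 and assume this event. Note that $\|\psi\|^2\le1/\lambda$ and $\|\psi^*\|^2\le1/\mu$. Put $B=\mathbb E\psi\psi^{*\top}$. The conditional expectation from $L^2(P_Z)$ to $L^2(P_X)$ has norm one and squared Hilbert–Schmidt norm $1+\chi^2(X;Z)$. Therefore
$$\|B\|\le2,\qquad \|B\|_{HS}^2\le4\min(1+D,1/\mu). \tag{4}$$

Call $t$ *admissible* if $t=t_0$, or if $D<\infty$ and $C_1\sqrt{(1+D)\delta/\lambda}\le t\le t_0$. Here $C_1$ is a large absolute constant. The next lemma shows that $BB^\top$ is estimated to accuracy $\sqrt{\delta/\lambda}$, even when $\mu=\delta$ and $B$ itself is known only to constant accuracy.

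**Lemma 3.** *For admissible $t$, with probability $1-O(n^{-5})$ over blocks 2 and 3,*
$$\|QB\|^2\le3t/2,\qquad \operatorname{rank}P\le1+2\|B\|_{HS}^2/t.$$

*Proof.* It suffices to prove $\|U-BB^\top\|\le t/2$. Indeed, $QUQ\preceq tI$, and the quadratic form of $BB^\top$ is then at least $t/2$ on each selected unit eigenvector.

Write $E_j=B_j-B$, so that
$$B_2B_3^\top-BB^\top=E_2B^\top+BE_3^\top+E_2E_3^\top.$$
Lemma 1 with $R=1/\delta$ and $v=2/\delta$ gives $\|E_j\|\le t_0/10$ for $C_0$ large. This settles $t=t_0$.

Now let $D<\infty$. For a fixed $V:H^*\to H$ with $\|V\|\le2$, put
$$v(V)=\big\|\mathbb E\big[\|V\psi^*\|^2\psi\psi^\top\big]\big\|.$$
Apply Lemma 1 to $\psi(V\psi^*)^\top$, with $R=2(\lambda\mu)^{-1/2}$ and $v=v(V)+8/\lambda$. Since $\mu\ge\delta$, we obtain
$$\|E_jV^\top\|\lesssim\sqrt{\delta\,(v(V)+1/\lambda)}. \tag{5}$$
We have $v(B)\le2\|B\|_{HS}^2/\lambda\le8(1+D)/\lambda$, which handles the first two terms.

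For the third term, fix $z$. The vector $E_3\psi^*(z)$ is a centered mean of the vectors $\psi(X)\langle\psi^*(Z),\psi^*(z)\rangle$. These have norm at most $\lambda^{-1/2}\mu^{-1}$ and second moment at most $2/(\lambda\mu)$. Lemma 1 gives $\|E_3\psi^*(z)\|^2\lesssim1/\lambda$, except with probability $n^{-10}$.

By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-5}$ the exceptional $z$ have $P_Z$-mass at most $n^{-5}$. On them, $\|E_3\psi^*\|^2\|\psi\|^2\le n^2$. Hence $v(E_3)\lesssim1/\lambda$. Apply (5) to block 2 with $V=E_3$. ∎

**Theorem 2.** *Put $\mathcal E=\lambda^a+\delta+\sigma^2/(n\lambda)$. The risk of the candidate defined by (3) is at most a constant times*

- *(a) $\lambda^a+\delta+1/(n\lambda)$, for the candidate with $Q=0$;*
- *(b) $\mathcal E+\mu^b+\min(1+D,1/\mu)/n$, if $t=t_0$;*
- *(c) $\mathcal E+\mu^b/(n\lambda)$, if $t=t_0$ and $D=0$;*
- *(d) $\mathcal E+(t\mu)^b+(1+D)/(nt)$, if $b<1$, $D<\infty$ and $C_1\sqrt{(1+D)\delta/\lambda}\le t\le t_0$.*

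*The constant depends only on $a$ and $b$.*

*Proof.* By Lemmas 1–3, outside an event of probability $O(n^{-5})$,
$$A,A^*\succeq I/4,\qquad \|B_5\|\le3,\qquad \|QB_4\|\le1/96.$$
Because of clipping, the exceptional event contributes $O(n^{-5})$ to the risk. Outside it, the Schur complement $\mathcal S=A-QB_4(A^*)^{-1}B_5^\top$ is invertible with $\|\mathcal S^{-1}\|\le8$. Thus (3) has a unique solution.

Put $d_f=f-f_0$ and $d_g=g-g_0$, and define
$$\zeta'=(A^*)^{-1}\big(\hat{\mathbb E}_5\psi^*(d_f+d_g)-\Lambda^*\theta_0^*\big),\qquad \zeta''=(A^*)^{-1}\hat{\mathbb E}_5\psi^*\xi.$$
Eliminating $\theta^*$ from (3) gives
$$\mathcal S(\theta-\theta_0)=\big(\hat{\mathbb E}_4\psi d_f-\Lambda\theta_0\big)+P\hat{\mathbb E}_4\psi(Y-f)+Q\hat{\mathbb E}_4\psi\big(d_g-\langle\zeta'+\zeta'',\psi^*\rangle+\xi\big). \tag{6}$$
The loss is at most $2\|d_f\|_2^2+4\|\theta-\theta_0\|^2$. We bound the second moment of the right side of (6), retaining only the events of Lemmas 2 and 3 and the event $A^*\succeq I/4$. These do not involve block 4.

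For a function $h$ and an orthogonal projection $\Pi'$ that are independent of block 4,
$$\mathbb E\|\Pi'\hat{\mathbb E}_4\psi h\|^2\le\|\Pi'\mathbb E\psi h\|^2+\frac{\|h\|_2^2}{m\lambda},\qquad \|\mathbb E\psi h\|^2\le2\|h\|_2^2. \tag{7}$$
The first term of (6) therefore contributes $O(\alpha)$.

The second term is centered because $f=\mathbb E[Y\mid X]$. Since $\operatorname{Var}(Y\mid X)\le1$, it contributes at most
$$\mathbb E\|P\psi\|^2/m\le\min(2\operatorname{rank}P,\ 1/\lambda)/m.$$
This proves (a).

For the third term, the starred form of (7) gives $\mathbb E\|\zeta'\|^2\lesssim\alpha+\beta$. Given the inputs of block 5, the vector $\zeta''$ is centered. Its covariance has norm at most $4\sigma^2/m$ and trace at most $16\sigma^2/(m\mu)$. Hence
$$\mathbb E\|\zeta''\|^2\lesssim\sigma^2,\qquad \mathbb E\|B\zeta''\|^2\lesssim\|B\|_{HS}^2/n.$$
Combining these bounds with (4), (7) and Lemma 3, the risk is at most a constant times
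$$\mathcal E+\frac{\beta}{n\lambda}+\frac{\min(1+D,1/\mu)}{nt}+\mathbb E\mathcal B,\qquad \mathcal B:=\|Q\,\mathbb E\psi d_g\|^2+\beta\|QB\|^2. \tag{8}$$

We always have $\mathcal B\lesssim\beta$, which gives (b).

If $D=0$, the expectations in $\mathcal B$ factor, so $\mathcal B\lesssim\beta\|Q\,\mathbb E\psi\|^2$. Since $Q\hat{\mathbb E}_2\psi=0$, the last squared norm has mean at most $1/(m\lambda)$. This gives (c).

For (d), use (1) to choose a finer approximation $h\in H^*$ with
$$\|g-h\|_2^2+t\mu\|h\|^2\le(t\mu)^b.$$
Write $h-g_0=\langle w,\psi^*\rangle$. By Lemma 2,
$$\|w\|^2\le2\big(\|h-g_0\|_2^2+\mu\|h-g_0\|^2\big)\lesssim t^{b-1}\mu^b.$$
Now $Q\,\mathbb E\psi d_g=Q\,\mathbb E\psi(g-h)+QBw$ and $\|QB\|^2\le3t/2$. Thus $\mathcal B\lesssim(t\mu)^b$. Finally, $\beta/(n\lambda)\lesssim t^2\mu^b\le(t\mu)^b$. ∎

*Proof of Theorem 1(i).* For responses and candidates in $[-1,1]$, hold-out selection among $K$ candidates has risk at most twice the best risk plus $C(1+\log K)/m$ [21, Theorem 7.1]. It is therefore enough to exhibit good parameters. Rounding them up to powers of two changes only constants.

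Replacing $\lambda$ by $\max\{\lambda,(\sigma^2/n)^{1/(1+a)}\}$ preserves admissibility and accounts for the term in $\sigma$. We may thus take $\sigma=0$. The following choices give the exponent $r$.

- In every regime, (a) with $\lambda=n^{-1/(1+a)}$ gives $n^{-a/(1+a)}$.
- For $D=\infty$, use (b) with $\lambda=\delta$ and $\mu=n^{-1/(1+b)}$.
- For $D=0$, use (c) with $\mu=\delta$ and $\lambda=\max\{\delta,\delta^{(1+b)/(1+a)}\}$.
- For $0<D<\infty$ and $b\ge\min(a,1)$, use (b) with $\lambda=\mu=\delta$.
- For $0<D<\infty$ and $b<\min(a,1)$, use (d) with
$$\mu=\delta,\qquad \lambda=\delta^{3b/(2a+b)},\qquad t=\max\big\{C_1\sqrt{(1+D)\delta/\lambda},\ \delta^{(1-b)/(1+b)}\big\}.$$

In the last case $t\to0$, and the bound is $O(\delta^{3ab/(2a+b)}+\delta^{2b/(1+b)})$. ∎

## 4. Lower bounds

Both kernels are now linear, and $c$ denotes a sufficiently small constant. Let $X$ be uniform on $k$ orthonormal vectors, labeled $1,\dots,k$. Take
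$$f(X)=\gamma\omega_X,\qquad \omega\in\{-1,1\}^k.$$
Since $L=I/k$, the condition $\|f\|_{[a]}\le1$ reads $\gamma^2\le k^{-a}$.

For each $\omega$, we construct a prior on laws with this regression function. Let $\mathrm{TV}$ be the largest total variation distance between the resulting sample distributions, over sign vectors that differ in one coordinate. By Assouad's lemma, $\mathrm{TV}\le3/4$ implies a worst-case risk of at least $\gamma^2/4$.

Let $u,u'$ be independent of each other and of $X$, with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Since $\int((\sqrt p)')^2=\pi^2/4$, subadditivity of the squared Hellinger distance gives
$$\mathrm{TV}\le\pi s\sqrt{n/k}\qquad\text{for the data }(X_i,\ u_i+s\omega_{X_i})_{i\le n}. \tag{9}$$
Unless stated otherwise, $\xi=0$.

### 4.1. Elementary obstructions

**Unseen inputs.** Take $Z=0$, $Y=f(X)$, $k=n$ and $\gamma^2=n^{-a}$. A given input is unseen with probability at least $1/4$. The risk is therefore $\gtrsim n^{-a}$.

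**Unexplained noise.** For $\sigma>0$, take $Z=0$, $\xi=\sigma u/2$, $k=\lceil(n/\sigma^2)^{1/(1+a)}\rceil$ and $\gamma^2=ck^{-a}$. By (9), the risk is $\gtrsim(\sigma^2/n)^{a/(1+a)}$.

The same argument with $Z=u$, $g(Z)=cu$ and $\xi=0$ applies to estimators that ignore $Z$. This proves Theorem 1(iii).

**Shared features.** For $s\le1$, put $w=(u+s\omega_X)/2$, $Z=(X,w)/\sqrt2$ and $Y=2cw$. Then $\gamma=cs$, $g(Z)=cu$ and $\chi^2(X;Z)=k-1$.

The orthonormal functions $u/\|u\|_2$ and $\omega_X$ span an invariant subspace of $L^*$. On it, $L^*$ has matrix
$$\frac12\begin{pmatrix}s_0^2&s_0s_1\\ s_0s_1&s_1^2+1/k\end{pmatrix},\qquad s_0=\frac{\|u\|_2}{2},\quad s_1=\frac s2.$$
Both eigenvalues are at most one, so both are at least the determinant $s_0^2/(4k)$. A unit eigenvector with eigenvalue below $s_0^2/4$ has first coordinate at most $2s_1/s_0$ in absolute value. Thus $\|u\|_{[b]}^2\lesssim1+s^2k^b$.

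Taking $s^2=c\min(k^{-a},k^{-b},k/n)$ and using (9), the risk is at least a constant times
$$\max_{1\le k\le1+D}\min(k^{-a},k^{-b},k/n). \tag{10}$$
This is at least $1/n$. For $D=\infty$, it has order $n^{-q/(1+q)}$ with $q=\max(a,b)$.

These bounds prove Theorem 1(ii) when $D=\infty$ or $b\ge\min(a,1)$. From now on, $D<\infty$ and $b<\min(a,1)$.

### 4.2. A hidden direction

Write $\|\cdot\|_1$ for the nuclear norm.

**Lemma 4.** *Let $W$ be a standard $q\times q$ Wishart matrix with $M$ degrees of freedom.*

*(a) If $M\ge2q$, then $d_{TV}(W+\Delta,W)\le C\|\Delta\|_1/\sqrt M$ for every symmetric $\Delta$.*

*(b) Suppose $M\ge2q(J+1)$. Let $\Delta,\Delta'$ be random symmetric matrices, independent of $W$, whose entries have equal joint moments up to degree $J$. Then*
$$d_{TV}(W+\Delta,W+\Delta')\le C_JM^{-(J+1)/2}\,\mathbb E\big(\|\Delta\|_1^{J+1}+\|\Delta'\|_1^{J+1}\big).$$

*Proof.* (a) By the triangle inequality and rotation invariance, it suffices to treat $\Delta=se_1e_1^\top$. The Schur complement at the first diagonal entry of $W$ has law $\chi^2_{M-q+1}$ and is independent of the other entries. The shift adds $s$ to this variable and changes nothing else. Its density is unimodal and bounded by $C/\sqrt M$, which proves (a).

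(b) Let $F$ be smooth and compactly supported with $|F|\le1$, and put $\Phi(\Delta)=\mathbb EF(W+\Delta)$ for deterministic $\Delta$. Write $W$ as a sum of $J+1$ independent Wishart matrices with nearly equal degrees of freedom. Let each summand absorb one finite difference, and apply (a). It follows that
$$\Big|\frac{d^{J+1}}{ds^{J+1}}\Phi(s\Delta)\Big|\le C_J\big(\|\Delta\|_1/\sqrt M\big)^{J+1}.$$
The Taylor polynomial of $\Phi$ of degree $J$ has the same mean under the two random shifts. The remainder gives (b). ∎

The remaining constructions share one form. Each observation has

- an independent uniform cell label $\iota\in\{1,\dots,N\}$;
- an independent mask $G\sim\mathcal N(0,I_M)$;
- a visible scalar $S$ with $|S|\le2$;
- a hidden vector $y=(y_0,\dots,y_J)$, with $y_0=\varepsilon v$, $|v|\le2$ and $\varepsilon\le1$.

The prior draws independent Haar orthogonal matrices $O_1,\dots,O_N$. We set
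$$Z=\Big(\frac S4,\ e_\iota\otimes\frac{O_\iota(G,y)}{2\sqrt M}\Big),\qquad g(Z)=\tau v+\frac S8,\qquad Y=\gamma\omega_X+g(Z). \tag{11}$$
If $(G,y_1,\dots,y_J)$ has squared norm above $2M$, we first replace it by zero. Then $\|Z\|\le1$ for $M\ge4$. In each use below, $M$ is at least a positive power of $n$ and the $y_l$ are sub-Gaussian. With probability $1-o(1)$ no replacement occurs, so we ignore replacements when bounding $\mathrm{TV}$.

Both $v$ and $S$ are linear functions of $Z$, with norms $2\sqrt{NM}/\varepsilon$ and $4$. By (1), $\|g\|_{[b]}\le1$ provided that
$$\tau^2\le\frac1{16}\Big(\frac{\varepsilon^2}{NM}\Big)^b. \tag{12}$$
For $\gamma\le1/4$, this also ensures $|Y|\le1$.

After averaging over the rotations, the vectors in a cell are uniformly oriented given their Gram matrix. The sample is therefore a randomization, not depending on $\omega$, of $(X_i,Y_i,S_i,\iota_i)_{i\le n}$ and the matrices
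$$W+\sum_{l=0}^J\mathbf y_l\mathbf y_l^\top, \tag{13}$$
one for each cell. Bold letters list the values in that cell, and $W$ is the Wishart matrix of its masks.

**Independent features.** Take $N=1$, $M=2n$, $J=0$, $S=0$, $v=u$ and $\varepsilon=1$. Then $X$ and $Z$ are independent. Choose $\tau$ with equality in (12), and put
$$k=\lceil n^{(1+b)/(1+a)}\rceil,\qquad \gamma^2=ck^{-a},\qquad s=\gamma/\tau.$$
Then $s^2n/k\lesssim c$.

The pairs $(X_i,Y_i)$ contribute at most $\pi s\sqrt{n/k}$ to $\mathrm{TV}$. Given these pairs, $v_i=Y_i/\tau-s\omega_{X_i}$. Flipping $\omega_j$ changes $\mathbf v$ by $2s\sqrt{n_j}$ in norm, where $n_j$ counts the observations with $X_i=j$. It changes $\mathbf v\mathbf v^\top$ by $O(s\sqrt{n_jn})$ in nuclear norm.

Lemma 4(a) now gives $\mathrm{TV}\le Cs\sqrt{n/k}+o(1)\le3/4$. The risk is $\gtrsim n^{-a(1+b)/(1+a)}$, which settles $D=0$.

**Dependent features.** Let $D>0$ and $\rho=\min(D,1)/8$. Take
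$$v=u-\rho\omega_X,\qquad S=u'+8\gamma\omega_X,\qquad \tau=\gamma/\rho. \tag{14}$$
Then $Y=\tau u+S/8$ and $\mathbb E[Y\mid X]=\gamma\omega_X$. Observing $(X,Y,S)$ is equivalent to observing $(X,u,S)$.

Given $X$, the pair $(v,S)$ has one of two densities $p_\pm$, which occur with probabilities $\pi_\pm$. Splitting the integral according to the sign of $p_+-p_-$ gives
$$\chi^2(X;(v,S))=\pi_+\pi_-\int\frac{(p_+-p_-)^2}{\pi_+p_++\pi_-p_-}\le d_{TV}(p_+,p_-)\le2\rho+16\gamma\le D/2 \tag{15}$$
for small $\gamma$.

Again take $N=1$, $M=2n$ and $J=0$. By data processing, $\chi^2(X;Z)\le D/2$. The law of $(X,u)$ does not depend on $\omega$. Given these variables, flipping $\omega_j$ changes $\varepsilon^2\mathbf v\mathbf v^\top$ by $O(\varepsilon^2\sqrt{n_jn})$ in nuclear norm. By (9) and Lemma 4(a),
$$\mathrm{TV}\le C(\gamma+\varepsilon^2)\sqrt{n/k}+o(1).$$

Choose
$$k=\Big\lceil n^{\max\{1/(1+a),\ 3b/(2a+b)\}}\Big\rceil,\qquad \varepsilon^2=c\sqrt{k/n},\qquad \gamma^2=c'k^{-a},$$
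with $c'$ small in terms of $c$ and $\rho$. Then $\mathrm{TV}\le3/4$. Condition (12) holds because $k^{-a}\le(k^{1/2}n^{-3/2})^b$. The risk is therefore at least a constant times
$$n^{-\max\{a/(1+a),\ 3ab/(2a+b)\}}. \tag{16}$$
This equals $n^{-r}$ when $1/b+2/a\ge3$.

### 4.3. Decoy coordinates

For the remaining exponent, we need $\varepsilon^2$ of order nearly $1/k$. At this size, the Gram matrix could reveal $\omega$. We keep (14) and add coordinates that do not affect $Y$ but cancel $\omega$ from the low moments of (13).

Fix a small $\eta>0$ and put
$$J=\lceil3/\eta\rceil,\quad N=\lceil n^{1+\eta}\rceil,\quad M=\lceil n^\eta\rceil,\quad \kappa=(\log n)^{-2},$$
$$k=\Big\lceil n^{\min\{1/(1+a),\ (1-b)/(1+b)\}}\Big\rceil,\qquad \gamma^2=cn^{-3\eta}k/n.$$
The probability that some cell has more than $J$ observations is at most $N(n/N)^{J+1}=o(1)$.

Let $w_l=(-1)^l\binom Jl$. Then $w_0=1$ and
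$$\sum_{l=0}^Jw_l\,l^i=0\qquad(0\le i<J). \tag{17}$$
Put $d=(e_X,u)\in\mathbb R^{k+1}$ and $\vartheta=(-\rho\omega,1)$, so that $v=\langle\vartheta,d\rangle$. Let $\varepsilon=c_J\kappa/\|\vartheta\|$, where $c_J>0$ is small and depends only on $J$.

**The prior.** For $1\le l\le J$, choose a real random variable $t_l$ with the same first $2J$ moments as
$$\mathcal N(0,1)\pm c_J\sqrt{w_l/l},$$
where the sign is uniform and independent. The square root may be imaginary, but these moments are real and differ from the Gaussian moments by $O_J(c_J^2)$.

Such a variable exists. Add to the Gaussian density the polynomial of degree at most $2J$, restricted to $[-1,1]$, that solves the linear moment equations. For small $c_J$, the result lies between zero and twice the Gaussian density.

Independently for each cell and each $l$, the prior draws $\zeta_l\in\mathbb R^{k+1}$. Its component along $\vartheta/\|\vartheta\|$ is distributed as $t_l$, and its orthogonal component is an independent standard Gaussian. An observation in that cell has
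$$y_l=\sqrt l\,\big(\nu_l+\kappa\langle\zeta_l,d\rangle\big),\qquad 1\le l\le J,$$
with fresh standard Gaussian variables $\nu_l$.

**Moment matching.** Condition on $(X_i,u_i,\iota_i)_{i\le n}$, whose law does not depend on $\omega$. Consider a cell with at most $J$ observations, and put
$$\Omega=I+\kappa^2\big(\langle d_i,d_j\rangle\big)_{ij}.$$
This matrix does not depend on $\omega$. The vectors $\mathbf y_0,\dots,\mathbf y_J$ are independent. Up to degree $2J$, the vector $\mathbf y_l$ has the moments of $\mathcal N(0,l\Omega)\pm\sqrt{w_l}\,\varepsilon\mathbf v$.

For $\mathbf y\sim\mathcal N(\mathbf m,\Sigma)$ and symmetric $\Theta$,
$$\mathbb Ee^{-\mathbf y^\top\Theta\mathbf y/2}=\det(I+\Theta\Sigma)^{-1/2}\exp\big(-\tfrac12\mathbf m^\top(I+\Theta\Sigma)^{-1}\Theta\mathbf m\big).$$
As a formal series in $\Theta$, this identity has coefficients polynomial in $\mathbf m$. It therefore holds for complex $\mathbf m$ as well. Thus, for $\Delta=\sum_l\mathbf y_l\mathbf y_l^\top$, the series $\mathbb Ee^{-\operatorname{tr}(\Theta\Delta)/2}$ agrees through degree $J$ with
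$$\prod_{l=1}^J\det(I+l\Theta\Omega)^{-1/2}\cdot\exp\Big(-\frac{\varepsilon^2}{2}\,\mathbf v^\top\sum_{l=0}^Jw_l(I+l\Theta\Omega)^{-1}\Theta\,\mathbf v\Big).$$
By (17), the exponent has no terms of degree at most $J$. Hence the moments of $\Delta$ up to degree $J$ do not depend on $\omega$.

Moreover, $\mathbb E\|\Delta\|_1^{J+1}=O_J(1)$, because $\|d\|^2\le2$ and the density of each $\zeta_l$ is at most twice the Gaussian density. Apply Lemma 4(b) to each of the at most $n$ occupied cells, and apply (9) to $S$. This gives
$$\mathrm{TV}\le8\pi\gamma\sqrt{n/k}+C_JnM^{-(J+1)/2}+o(1)=o(1).$$

**Membership in the class.** Condition the prior on all coordinates of all the $\zeta_l$ being at most $\log n$ in absolute value. This changes the sample distribution by $o(1)$.

Fix a draw from the conditioned prior. Given $X$ and $(\iota,G,S,v)$, the vector $z=(y_l/\sqrt l)_{1\le l\le J}$ is Gaussian with identity covariance. Its mean has norm at most $m_0=2\sqrt J/\log n$. Its density is therefore within a factor $\exp(m_0\|z\|+m_0^2)$ of the standard Gaussian density.

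Insert these bounds in the formula $1+\chi^2=\int\sum_x\pi_xp_x^2\big/\sum_x\pi_xp_x$. By (15) and data processing,
$$1+\chi^2(X;Z)\le(1+D/2)\,\mathbb E\exp\big(3m_0\|\mathcal N(0,I_J)\|+3m_0^2\big)\le1+D$$
for large $n$.

Finally, $\gamma^2\le k^{-a}$ because $k^{1+a}\lesssim n$. Since $k^{1+b}\lesssim n^{1-b}$, we also have
$$\Big(\frac{\varepsilon^2}{NM}\Big)^b\gtrsim n^{-3\eta}(nk)^{-b}\gtrsim n^{-3\eta}\frac kn,$$
so (12) holds. The risk is at least a constant times
$$n^{-\max\{a/(1+a),\ 2b/(1+b)\}-3\eta}.$$
Together with (16), and after renaming $\eta$, this proves Theorem 1(ii). ∎

## 5. Application

### 5.1. When a teacher helps

Comparing $r$ with $a/(1+a)$ gives the following.

**Corollary 1.** *For $\sigma=0$, privileged information improves the minimax exponent exactly in these cases.*

| Dependence | Condition | Case $a=1$ |
|---|---|---|
| $D=0$ | $b>0$ | $b>0$ |
| $0<D<\infty$ | $b>\max\{2a/(3a+2),\ a/(a+2)\}$ | $b>2/5$ |
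| $D=\infty$ | $b>a$ | $b>1$ |

For example, take $a=1$, $0<D<\infty$ and $2/5<b<1/2$. By the first argument of Section 4.1, $g$ cannot be learned faster than $n^{-b}$ even from its exact values. That is slower than the rate at which the student learns alone from noisy labels. The teacher nevertheless improves the student's exponent from $1/2$ to $3b/(2+b)$.

### 5.2. Both functions in their kernel spaces

The norm-bounded setting of [2] corresponds to $a=b=1$. Here the dependence may also grow with $n$.

**Corollary 2.** *Uniformly in $D$ and $\sigma$, the minimax risk over $\mathcal P(1,1,D,\sigma)$, in the worst case over kernels, lies between $cR$ and $C(R+\log n/n)$, where*
$$R=\min\Big\{\frac{1+D}{n},\frac1{\sqrt n}\Big\}+\frac{\sigma}{\sqrt n}.$$

*Proof.* Use Theorem 2(b) with $\lambda=\max(\delta,\sigma/\sqrt n)$ and $\mu\in\{\delta,n^{-1/2}\}$. The lower bound follows from (10) and the noise bound of Section 4.1. ∎

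The single program (2) does not achieve this rate.

**Theorem 3.** *Consider (2) with linear kernels, no separate bias terms, and any deterministic $c_1,c_2>0$, which may depend on $n$. Its worst-case risk on $\mathcal P(1,1,0,0)$ is at least $cn^{-2/3}$ for large $n$.*

*Proof.* Put $\bar c=c_1+2c_2$. We give two laws in the class.

First, let $X=\ell$ be constant, with $\ell^2=\min(\bar c/n,1/4)$. Let $S$ be a sign with mean $\ell$, and put $Z=(S,\ell)/\sqrt2$ and $Y=S/2$. Then $f=\ell/2$. When both signs occur, (2) predicts
$$\frac{n\ell^2}{\bar c+n\ell^2}\cdot\frac{\bar S}{2},$$
where $\bar S$ is the sample mean. The first factor is at most $1/2$, and $\bar S\le\ell$ with probability tending to $1/2$. The risk is $\gtrsim\min(\bar c/n,1)$.

Second, let $X$ be uniform on $n$ orthonormal vectors, $S$ a uniform sign, and $\iota$ uniform on $n^3$ labels, all independent. Put $Z=(S,e_\iota)/\sqrt2$ and $Y=S/2$, so that $f=0$. With probability $1-o(1)$, the labels are distinct. Write the coefficient of $S$ in the correcting function as $1/2-x$. Then (2) minimizes
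$$c_1\sum_jf_j^2+2c_2(\tfrac12-x)^2+2c_2\sum_i(xS_i-f_{X_i})^2+\sum_i(S_i/2-f_{X_i})^2.$$
For fixed $x$, the minimizer is
$$f_j=\frac{2c_2x+1/2}{c_1+(2c_2+1)n_j}\sum_{i:X_i=j}S_i.$$
The minimized objective is convex in $x$ and has negative derivative at zero, so the optimal $x$ is positive. Every input seen exactly once therefore has $|f_j|\ge1/(2\bar c+2)$. The expected fraction of such inputs is at least $1/e$, so the risk is $\gtrsim(1+\bar c)^{-2}$.

The larger of the two bounds is $\gtrsim n^{-2/3}$. ∎

## 6. Conclusion

We determined the minimax exponents for kernel regression when the residual is a correcting function of privileged features. The gain depends on both the smoothness of the teacher and the dependence between the two sets of features. Under bounded dependence, a learner can locate the directions in which an imperfect teacher causes bias and use ordinary labels there. SLSR-PI does this and attains all the exponents adaptively.

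The upper and lower bounds differ by a logarithmic factor, and in one region by an arbitrarily small power of $n$. The lower bounds concern the worst case over bounded kernels, so a particular kernel on a low-dimensional domain may allow faster rates. Determining those rates and evaluating the estimator numerically are left for future work.

## References

[1] V. Vapnik, A. Vashist, A new learning paradigm: Learning using privileged information, *Neural Networks* 22 (2009) 544–557.

[2] A. Kumari, M. Tanveer, LSTSVR-PI: Least square twin support vector regression with privileged information, arXiv:2312.02596.

[3] D. Pechyony, V. Vapnik, On the theory of learning with privileged information, *NeurIPS* (2010).

[4] V. Vapnik, R. Izmailov, Learning using privileged information: Similarity control and knowledge transfer, *JMLR* 16 (2015).

[5] D. Lopez-Paz, L. Bottou, B. Schölkopf, V. Vapnik, Unifying distillation and privileged information, *ICLR* (2016).

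[6] M. Sharoni, S. Sabato, On the capacity limits of privileged ERM, arXiv:2303.02658.

[7] D. Provodin, B. van den Akker, C. Katsimerou, M. Kaptein, M. Pechenizkiy, Rethinking knowledge transfer in learning using privileged information, arXiv:2408.14319.

[8] V. Bokov, S. Schmitt, V. Dunjko, H. Wang, Quantifying the value of privileged information using a PAC-Bayesian approach, arXiv:2609.12891.

[9] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.* 7 (2007).

[10] G. Blanchard, N. Mücke, Optimal rates for regularization of statistical inverse learning problems, *Found. Comput. Math.* 18 (2018).

[11] M. Collier, R. Jenatton, E. Kokiopoulou, J. Berent, Transfer and marginalize: Explaining away label noise with privileged information, *ICML* (2022).

[12] E. Xia, M. J. Wainwright, Prediction aided by surrogate training, arXiv:2412.09364.

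[13] M. Wahl, A theory of nonparametric regression in the presence of complex nuisance components, arXiv:1403.1088.

[14] K. Fukumizu, A. Gretton, X. Sun, B. Schölkopf, Kernel measures of conditional dependence, *NeurIPS* (2007).

[15] L. H. Dicker, Variance estimation in high-dimensional linear models, *Biometrika* 101 (2014).

[16] N. Verzelen, E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, arXiv:1602.08006.

[17] R. Eldan, An efficiency upper bound for inverse covariance estimation, arXiv:1112.0669.

[18] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, *NeurIPS* (2018).

[19] P. M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[20] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8 (2015).

[21] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.
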